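# Stable Chaos in Gated Random Networks of Inhibitory Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of inhibitory spiking networks show irregular transients that are linearly stable and yet last exponentially long. We prove this behavior for a structured random ensemble of identical integrate-and-fire neurons with delayed, purely inhibitory couplings. The ensemble has $n$ principal neurons, randomly coupled to polynomially many relay neurons. One gate neuron sets a rhythm, and one rarely firing trigger neuron ends the transient. For large $n$, typical networks and typical initial firing patterns within this rhythm, small perturbations decay at a rate bounded below independently of $n$. The firing statistics are nevertheless those of coin tossing, and changing one spike separates trajectories. The lifetime of the transient is asymptotically exponentially distributed, with an explicit mean that is exponential in $n$. The smallest normalized firing margin obeys a Poisson law of the kind previously assumed in the stability theory of such networks.

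---

Irregular motion does not require a positive Lyapunov exponent. Discontinuous systems may look random for exponentially long times while all small perturbations decay, a phenomenon known as stable chaos [1]. Inhibitory spiking networks are a leading example. Simulations show stationary irregular transients whose lifetimes are exponentially distributed and grow exponentially with network size [2,3], and a single spike can redirect the activity [4]. Jahnke, Memmesheimer and Timme [5] showed, for strongly connected networks with delays, that perturbations preserving the order of events decay. To argue that this order is preserved, they assumed that the margins between events have Poisson statistics.

Rigorous results concern the regular side of this picture, namely convergence to periodic orbits [6,7]. Exponential time scales in random threshold networks have been derived from annealed and mean field approximations [8]. Superpolynomial average cycle lengths are proved for certain critical Boolean networks [9], and spiking networks can be wired to carry out long computations [10]. To our knowledge, stable chaos has not been proved for any random spiking network. The obstacle is that the same polynomially many couplings are reused for exponentially many spikes.

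In this Letter we prove stable chaos, the lifetime law and the Poisson margin law for an ensemble within the model class of [5]. We reveal the couplings one scale of precision at a time. Finer scales matter only at increasingly rare near coincidences of events, where they act as fresh noise. This allows us to extend irregularity from each time scale to the next.

Consider identical neurons with threshold $1$ and reset $0$,

$$\frac{dV_i}{dt}=I-V_i-(I-1)\sum_{j,k}W_{ij}\,\delta(t-t_{j,k}-\tau),\tag{1}$$

where $t_{j,k}$ is the $k$th spike time of neuron $j$. Fix an integer $d\ge10^6$ and a number $0<\alpha\le10^{-9}$, and put

$$N=n^{3d},\quad p=\frac{4d\ln n}{n},\quad K=N^6,\quad \varrho=10N,\quad I=\frac{\varrho}{\varrho-1},\quad \tau=\ln2,$$

$$\sigma=n^{-2},\qquad z_0=\sqrt{2\alpha n},\qquad B_*=N(1-p)^{n/2}.$$

There are principal neurons $i=1,\dots,n$, a separate set of $N$ relay neurons $j$, a gate $g$ and a trigger $i=0$. The nonzero weights are as follows. The $G_{ij}$ are standard Gaussian, and all random choices are independent.

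| Connection | Weight |
|---|---|
| principal $\to$ relay | $10NK$, present with probability $p$ |
| relay $j\to$ principal $i$ | $1-\sigma G_{ij}$ |
| relay $\to$ gate | $1/2$ |
| gate $\to$ relay, gate, principal | $K$, $5K$, $9K$, respectively |
| relay $j\to$ trigger | $1-\sigma G_{0j}+\sigma z_0/(2\sqrt{B_*})$ |
| gate $\to$ trigger | $9K+\sigma Kz_0\sqrt{B_*}$ |
| trigger $\to$ relay | $10NK$ |

With probability tending to one all $|G_{ij}|\le2n$, so every coupling is inhibitory. Throughout, $n$ is large, and $\varphi$ and $\Phi$ denote the standard Gaussian density and distribution function.

Similarly to [6], we use the variables $X_i=e^t(I-V_i)/(I-1)$, which are constant between events. A spike arriving at time $t$ adds $W_{ij}e^t$ to $X_i$. The neuron fires when $e^t=X_i$, and $X_i$ is then multiplied by $\varrho$.

A *cycle* starts just before a gate spike arrives, and we reset time to zero there. The state $\chi=(y,v)$ at this moment is as follows.

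- The gate has $X_g=\varrho/2$, and relay $j$ has $X_j=v_j\in(1,5nN]$.
- Principal neuron $i$ carries a number $y_i\in(1/2,2]$, and the trigger a number $y_0\in(1/2,N]$. If $y_i<1$, the neuron fired at time $\ln y_i$, its spike is in transit, and $X_i=\varrho y_i$. Otherwise it is silent and $X_i=y_i$.

No other spikes are in transit. The *pattern* $x\in\{0,1\}^n$ marks the principal neurons that fired, and $|x|$ is their number. Let $B(x)$ be the set of relays that receive no connection from them. Put $B=B(x)$ if the trigger is silent, and $B=\emptyset$ otherwise.

The relays in $B$ fire at $e^t=K+v_j$. Their spikes arrive before $e^t=5K$, hence before any other neuron fires. The next gate spike therefore arrives at

$$e^t=\Gamma:=\varrho+10K+2\sum_{j\in B}(K+v_j)\le3NK.$$

No further relay spike occurs before that time, and the next state is

$$\Gamma y_i'=X_i+W_{ig}+2\sum_{j\in B}W_{ij}(K+v_j),\qquad
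\Gamma v_j'=\begin{cases}\varrho(K+v_j),&j\in B,\\ K+v_j+2\sum_{i\text{ fired}}W_{ji}y_i,&j\notin B.\end{cases}\tag{2}$$

It again has the form described. For $B\ne\emptyset$ we define the *margin*

$$m_i=\frac{\Gamma(1-y_i')}{2\sigma K\sqrt{|B|}}.\tag{3}$$

Neuron $i$ fires exactly when $m_i>0$. To leading order, $m_i$ is the time by which its threshold crossing precedes the arrival of the gate spike, in units of the spread $\sigma/\sqrt{|B|}$ of the crossing times.

Let $x(k)$ be the pattern at the start of cycle $k$. Let $T_{\rm tr}$ be the first $k$ with $y_0<1$, and let $\kappa(t)$ be the smallest $|m_i|$, $1\le i\le n$, in the first $t$ cycles. Finally, set

$$z(x)=z_0\cosh\!\Big[\tfrac12\big(|x|-\tfrac n2\big)\ln(1-p)\Big],\qquad q=2^{-n}\sum_x\Phi(-z(x)).\tag{4}$$

**Theorem.** *For each pattern $x$ fix a state $\chi(x)$ with that pattern and a silent trigger. Start from $\chi(x(0))$, where $x(0)$ is uniform and independent of the network. As $n\to\infty$, statements (i)–(iii) hold with probability tending to one.*

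*(i) $T_{\rm tr}$ is finite. Afterwards the trajectory converges to a periodic orbit on which all principal neurons fire together once per cycle. Every sufficiently small perturbation of $\chi$ leaves all patterns unchanged. Measured at the starts of cycles, it is $O(e^{-t/8})$ after time $t$.*

*(ii) Before $T_{\rm tr}$, any two patterns differ in more than $n/200$ neurons. Moreover, every prescription of $k$ bits within $n$ consecutive patterns is met with frequency $2^{-k}\pm n^{-3}$, in every run of $n^{14}$ consecutive placements completed before $T_{\rm tr}$.*

*(iii) If the first bit of $x(0)$ is flipped, the two trajectories differ in more than $n/200$ neurons in every cycle from $\lceil\log_2n\rceil$ until one of their triggers fires.*

*Let $P_{\rm net}$ denote probability over $x(0)$ in a fixed network. For each $\theta>0$ the following limits hold in probability.*

*(iv) $P_{\rm net}(qT_{\rm tr}>\theta)\to e^{-\theta}$, and $1/q=e^{\alpha n+O(\ln n)}$.*

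*(v) If $n^{15}\le t=o(1/q)$, then $P_{\rm net}(\nu t\,\kappa(t)>\theta)\to e^{-\theta}$, where $\nu=n\sqrt{2/\pi}$.*

Statement (v) has the form of Eq. (13) of [5], for the margins that decide whether a spike is sent. The trigger influences nothing until it fires. We therefore keep it silent until the last step of the proof.

*Contraction.* For a fixed pattern $x$, Eq. (2) defines a map $\Psi_x$ of the box $y_i\in[1/2,2]$, $y_0\in[1/2,N]$, $v_j\in[0,5nN]$ into itself. Use the norm $\max(\|y\|_\infty,N^{-2}\|v\|_\infty)$. Since $\Gamma\ge10K$, every derivative of $y'$ with respect to $y$ or $v$ is at most $N/K$ in modulus. Also $|\partial v_j'/\partial y_i|\le2N$ and $\sum_k|\partial v_j'/\partial v_k|\le N^{-3}$. Thus

$$\|\Psi_x(\chi)-\Psi_x(\tilde\chi)\|\le\lambda\|\chi-\tilde\chi\|,\qquad\lambda=3n/N.\tag{5}$$

The map is also $1$-Lipschitz in $G$, in the maximum norm.

Call $x$ *valid* if $\big||x|-n/2\big|\le n/1000$. Two patterns are *near* if their Hamming distance is at most $n/200$, and *far* otherwise. The patterns near a given one form a *ball*, which has at most $2^{n/20}$ elements.

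By Bernstein's inequality and a union bound, with probability tending to one,

$$\big||B(x)|-N(1-p)^{|x|}\big|\le n^2\big(1+N(1-p)^{|x|}\big)^{1/2}\quad\text{for all }x.$$

With probability at least $1-n^{-d}$, also $B(1,\dots,1)=\emptyset$. We fix a graph with both properties. Note that $B(x)\cap B(x')=B(x\vee x')$. For valid $x,x'$ at distance $\Delta$ we obtain $|B(x)|\ge n^{0.99d}$ and

$$\frac{|B(x)\cap B(x')|}{\sqrt{|B(x)||B(x')|}}=(1-p)^{\Delta/2}+O(n^{-400}).\tag{6}$$

If they are far, then $x'$ has at least $n/1000$ ones outside $x$, so

$$|B(x)\cap B(x')|\le n^{-300}|B(x)|.\tag{7}$$

For valid $x$ and $1\le i\le n$, Eqs. (2) and (3) give $m_i=\xi_i(x;G)+r_i$, where

$$\xi_i(x;G)=\frac{\sum_{j\in B(x)}G_{ij}}{\sqrt{|B(x)|}},\qquad r_i=\frac{K+\varrho-X_i+2\sigma\sum_{j\in B(x)}G_{ij}v_j}{2\sigma K\sqrt{|B(x)|}}.\tag{8}$$

Here $|r_i|\le n^{-400}$, and $r_i$ is $N^{-2}$-Lipschitz in each of $\chi$ and $G$. We cannot discard this remainder, because exponentially small margins occur.

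A *history* $\omega$ is a list of between $1$ and $n+1$ patterns, the last of which is called current. Start at $\chi(x)$ for its first pattern $x$, and apply the maps $\Psi$ along the list until the current pattern is reached. Evaluating (8) there defines $r_i(\omega;G)$. By (5), this function is $N^{-1}$-Lipschitz in $G$. Along a trajectory, the history of the last $n+1$ patterns (or of all patterns, if there are fewer) gives the true remainder to within $\lambda^n$.

*Scales of precision.* Until the last step, $G$ denotes the rows $1,\dots,n$. Put

$$R=10n^{14},\quad t_\ell=R^\ell,\quad w_\ell=t_\ell/10,\quad\delta_0=1,\quad\delta_\ell=n^8/w_\ell\ \ (\ell\ge1),$$

and $M=n^{29}$, $\Lambda=n^{44}$. Let $L$ be maximal with $\Lambda^{L+1}\le2^{10^{-8}n}$. Our time horizon is $T=t_L$, which satisfies $e^{2\cdot10^{-9}n}\le T\le\Lambda^L$.

With $s_\ell^2=\delta_\ell^2-\delta_{\ell+1}^2$ and independent standard Gaussian matrices $Z^{(\ell)}$, write

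$$G=\sum_{k\ge0}s_kZ^{(k+1)},\qquad G^{(\ell)}=\sum_{k<\ell}s_kZ^{(k+1)}.$$

For a history with valid current pattern $x$, define the vectors $u_0=0$, $u_1=\xi(x;G^{(1)})$ and

$$u_\ell(\omega)=\xi(x;G^{(\ell)})+r(\omega;G^{(\ell-1)}),\qquad\ell\ge2.$$

For a set $Y$ of valid patterns let $B(Y)=\bigcup_{x\in Y}B(x)$. To *expose* $Y$ means to reveal the columns $B(Y)$ of a matrix $Z$. We call $Z$ *regular on $Y$* if

$$\Big|\sum_{j\in J}Z_{ij}\Big|\le n^{16}\sqrt{|J|}$$

for all $i$ and all $J=B(x)\cap B(Y')$, with $x$ arbitrary and $Y'\subseteq Y$. This property depends only on exposed columns. We call $Z$ *regular* if it is regular on every $Y$ with $|Y|\le M$, all $|Z_{ij}|\le n$, and $|\xi_i(x;Z)|\le n/4$ for all $i$ and all valid $x$. By a union bound, regularity fails with probability at most $e^{-n^2/40}$. For regular matrices,

$$u_{\ell+1}=u_\ell+s_\ell\,\xi(x;Z^{(\ell+1)})+e_\ell,\qquad\|e_\ell\|_\infty\le n^{-100}\delta_\ell,\tag{9}$$

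where $e_\ell$ depends only on the history and on $Z^{(1)},\dots,Z^{(\ell)}$.

A *query* of level $\ell$ is a pair $(\omega,i)$ with $|u_{\ell,i}(\omega)|\le n\delta_\ell$. The *walk of level $\ell$* is the following Markov chain on histories. At each query the next bit is $1$ with probability $\Phi(u_{\ell,i}/\delta_\ell)$, independently. All other bits follow the sign of $u_{\ell,i}$. The new pattern is appended, and the oldest is dropped if necessary. The walk stops at an invalid pattern.

Level $0$ is fair coin tossing. For regular matrices, (9) shows that a pair which is not a query at one level keeps its sign and is not a query at the next.

**Lemma 1.** *Fix regular $Z^{(1)},\dots,Z^{(\ell)}$, and suppose that $Y$ has been exposed in $Z^{(\ell+1)}$, possibly adaptively. Take $k\le M-|Y|$ histories whose current patterns are valid, pairwise far and far from $Y$. On the event of regularity on the enlarged set, the $k$ vectors $(u_{\ell+1}-u_\ell)/s_\ell$ have a joint conditional density at most $1+n^{-50}$ times the standard Gaussian density.*

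*Proof.* Expose the patterns one at a time. By (7), a fraction $\eta\le n^{-270}$ of the columns of the next pattern is already known. The new coordinates are therefore independent Gaussians of variance $1-\eta$. Their means have modulus at most $2n^{-100}+n^{16}\sqrt\eta\le3n^{-100}$. Regularity confines the coordinates to $[-2n^{16},2n^{16}]$, where each density ratio is at most $1+n^{-82}$. There are at most $nM$ coordinates. ∎

We realize the walk of level $\ell$ by an *ideal experiment*. At each query draw new standard Gaussians $\zeta,\zeta'$, set $\tilde u=u_{\ell,i}+s_\ell\zeta$, and fire if $\tilde u+\delta_{\ell+1}\zeta'>0$.

At level $\ell+1$, either value of a bit has probability at most $\Phi(\pm u_{\ell+1,i}/\delta_{\ell+1})/\Phi(n)$. Consider a path, or pair of paths, whose patterns at steps with level-$\ell$ queries satisfy the hypotheses of Lemma 1. On the event of regularity, the lemma gives

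$$\mathbb E\,P_{\ell+1}(\text{path})\le2P_\ell(\text{path}),\tag{10}$$

where the expectation is over the unexposed columns. The same comparison holds jointly with any event about $u_{\ell+1}$ at those queries, with $\tilde u$ taking its place on the right. Steps without queries cost nothing, so (10) applies to exponentially long paths.

*Good paths.* Let $F(x)$ be the sign pattern of $u_1(x)$, and let $h=\lceil\log_2n\rceil$. A valid pattern without level-1 queries is *quiet*. Two patterns that differ in one bit are *twins* if their images under $F^k$ are quiet for $0\le k<h$ and their images under $F^h$ have distance at least $n/3$. A *fork* is a valid pattern with exactly one level-1 query, whose two possible successors are twins.

Two paths of length $t$ that start at twins form a *collision* if $t$ is the first time at which the patterns they visit during $[h,t]$ include a near pair, one from each path.

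For a path, let $Q_k$ count the level-$k$ queries at the histories from which its steps start. Let $S_k$ be the sum of $\varphi(u_{k,i}/\delta_k)$ over these queries, and let $A_k$ be the part of $S_k$ contributed by forks. The path is *$\ell$-good* if the following hold.

(a) Its current patterns are valid and pairwise far.

(b) It has the frequency property in (ii). In the same runs, each value of $|x|$ has a frequency within $n^{-3}$ of its binomial probability.

(c) For $1\le k\le\ell$, every subpath of at most $w_k$ steps satisfies
$$Q_k\le n^{11},\qquad S_k\le\varphi(0)n^9(1+n^{-2})^k,$$
and every subpath of exactly $w_k$ steps satisfies
$$S_k\ge\varphi(0)n^9(1-n^{-2})^k,\qquad A_k\ge n^7(1-n^{-2})^k.$$

(d) For $1\le k\le\ell$, no step starts at a *$k$-blocked* history. This is a history at a fork such that independent level-$k$ walks from its two successors form a collision of $(k-1)$-good paths, of length at most $t_k$, with probability greater than $2^{-n/2}$.

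Subpaths of good paths are good, and $\ell$-goodness depends only on the first $\ell$ matrices. Forks force good paths to spread out.

**Lemma 2.** *Let $1\le\ell\le L$, with regular matrices, and let $3w_\ell/2\le t<2w_\ell$. From any history, the level-$\ell$ walk is $\ell$-good through time $t$ and ends at a prescribed pattern with probability at most $2^{1-n/4}$.*

*Proof.* Consider an unblocked fork visited before time $w_\ell$. Let $f$ and $f'$ be the probabilities that its two successors reach the prescribed pattern at time $t$ along good paths. Two such paths contain a collision, so $ff'\le2^{-n/2}$. Designate a successor for which this probability is at most $2^{-n/4}$.

If the fork carries a level-$\ell$ query with $u_{\ell,i}/\delta_\ell=a$, the designated successor is chosen with probability at least $\Phi(-|a|)\ge\varphi(a)/(n+1)$. By (c), these lower bounds sum to at least $n^7/(2n+2)$ along a good path. Hence the walk is good and avoids all designated successors with probability at most $e^{-n^7/(2n+2)}$. The remaining paths contribute at most $2^{-n/4}$, by the Markov property at the first designated choice. ∎

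*Extending the time scale.* A *target* $E$ is either a ball or the set $E_{\rm inv}$ of invalid patterns. Put $\beta(E)=\beta:=2^{-0.95n}$ for balls, and $\beta(E_{\rm inv})=2e^{-2\cdot10^{-6}n}$. These numbers bound the uniform measures of the targets. A walk *hits* $E$ at time $k$ if $x(k)\in E$ and the walk is good, at its own level, through time $k-1$.

**Lemma 3.** *With probability $1-o(1)$, the following holds for all $\ell\le L$ and all targets $E$. From any history, the level-$\ell$ walk hits $E$ during $[t_\ell,2t_\ell]$ with probability at most $\Lambda^{\ell+1}\beta(E)$. From a uniform initial pattern, the same bound holds for $[0,2t_\ell]$.*

*Proof.* Level $0$ is immediate. Assume the claim and regularity up to level $\ell$. Fix a start and a target, and let $f$ be the hitting probability at level $\ell+1$. It is a function of $Z=Z^{(\ell+1)}$.

A *trial* runs from this start until time $2t_{\ell+1}$, or until it ceases to be $\ell$-good. At level-$\ell$ queries it exposes the current pattern and uses the rule of level $\ell+1$. Elsewhere it follows the sign of $u_\ell$. For regular $Z$ this is the walk of level $\ell+1$. A trial exposes at most $n^{26}$ patterns, by (c), or by its length if $\ell=0$.

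Run $n^3$ trials in succession, with the same $Z$ and otherwise independent choices. Let $Y$ be the set exposed by earlier trials, and let $Y^+$ be the union of the balls around it. The current trial *succeeds* if $Z$ is regular on everything exposed by its end, and there is a time $k$ such that

- the trial is $\ell$-good through time $k-1$;
- $x(k)\in E\cup Y^+$;
- it avoided $Y^+$ at the preceding $2t_\ell$ times.

For a uniform start we also allow $k<2t_\ell$, and then require avoidance since time $0$.

Suppose first that $Z$ is regular and fixed. We claim that success has probability at least $f-\beta$, whatever $Y$ is. For a uniform start, take the first visit to $E\cup Y^+$. For a fixed start, put $w=w_{\ell+1}$ and divide $[0,t_{\ell+1})$ into five blocks of length $2w$. By Lemma 2 and the Markov property, the walk is good and meets $Y^+$ in the last quarter of every block with probability at most

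$$\big(wM\,2^{n/20}\,2^{1-n/4}\big)^5\le\beta.$$

If some last quarter avoids $Y^+$, the first later visit to $E\cup Y^+$ gives success, since $w/2\ge2t_\ell$. This proves the claim.

Now average over $Z$, conditionally on the earlier trials. Let $k'$ be the largest multiple of $t_\ell$ not exceeding $k-t_\ell$, or $0$ if there is none. It has at most $2R$ possible values. During $[k',k)$, every pattern is far from all patterns exposed before. Apply (10) from time $k'$, and then the induction hypothesis to $E$ and to at most $M$ balls. Success has conditional probability at most

$$\pi:=4R(M+1)\Lambda^{\ell+1}\beta(E).$$

Hence all trials succeed with probability at most $\pi^{n^3}$. Given a regular $Z$ with $f\ge4\pi$, they all succeed with probability at least $(2\pi)^{n^3}$. Therefore

$$P(Z\text{ regular},\ f\ge4\pi)\le2^{-n^3}.$$

Since $4\pi\le\Lambda^{\ell+2}\beta(E)$, a union bound over at most $2^{2n^2}$ starts and targets completes the induction. ∎

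By the Markov property, the bound of Lemma 3 applies to each later interval of length $t_\ell$ as well. It remains to show that walks stay good. Let $\mathcal E_\ell$ be the event that regularity and the bounds of Lemma 3 hold up to level $\ell$.

*Failures are rare.* Let $\Omega$ be the set of histories whose patterns are valid, pairwise far, and joined by steps that are possible at level $1$. An *$\ell$-defect* is a path of at most $T$ steps that starts in $\Omega$ and is not $\ell$-good, although all its proper subpaths are. Let $D_\ell$ be the sum of the level-$\ell$ probabilities of all $\ell$-defects, over all starts.

Similarly, let $C_\ell$ be the total level-$\ell$ probability of collisions of $\ell$-good paths of length at most $T$. Here we sum over two kinds of starts: the successor pairs of histories in $\Omega$ that end at forks, and all pairs of twins, taken as one-pattern histories.

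**Lemma 4.** *For $1\le\ell\le L$, we have $\mathbb E[C_\ell;\mathcal E_\ell]\le2^{0.07n}$ and $\mathbb E[D_\ell;\mathcal E_\ell]\le2^{0.6n}$. A uniform pattern and its copy with the first bit flipped are twins with probability $1-o(1)$.*

*Proof.* All events below are intersected with regularity.

*Step 1: counts.* In the ideal experiment, a query with $a=u_{\ell,i}/\delta_\ell$ satisfies

$$\mathbb E\,\varphi(\tilde u/\delta_{\ell+1})=\frac{\delta_{\ell+1}}{\delta_\ell}\varphi(a),\qquad P(|\tilde u|\le n\delta_{\ell+1})\le3n\frac{\delta_{\ell+1}}{\delta_\ell}\varphi(a).\tag{11}$$

We use Freedman's inequalities [11]. Consider a stopped sum of adapted variables in $[0,1]$, and let $0<\epsilon\le1$. The event that it is at least $(1+\epsilon)b$ while the conditional means sum to at most $b$ has probability at most $e^{-\epsilon^2b/3}$. The same bound holds for the event that it is at most $(1-\epsilon)b$ while the conditional means sum to at least $b$.

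For $\ell\ge1$, a path of $w_{\ell+1}$ steps consists of $R$ paths of $w_\ell$ steps, and $\delta_{\ell+1}/\delta_\ell=1/R$. By (11), on an $\ell$-good path the summed conditional means for $S_{\ell+1}$ and $A_{\ell+1}$ obey the level-$\ell$ bounds in (c). Those for $Q_{\ell+1}$ sum to at most $3n^{10}$. The terms with $|\tilde u|>n\delta_{\ell+1}$, which must be omitted, total at most $n^{26}\varphi(n)$. Take $\epsilon=n^{-2}/2$ and apply (10). From a given start, the defects that are $\ell$-good but violate (c) at level $\ell+1$ have expected total probability at most $e^{-n^2}$.

For $\ell=0$, every bit is a query with $a=0$, and $nw_1\delta_1=n^9$. The same argument therefore controls $S_1$ and $Q_1$. It also controls (b). Indeed, for coin tossing, Hoeffding's inequality in each residue class modulo $n$ bounds the probability of each frequency failure by $2ne^{-n^7/2}$, and there are at most $3^{n^2}+n+1$ frequencies.

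*Step 2: the first level.* Suppose a valid pattern is far from all exposed patterns. By Lemma 1, any given pattern is a possible level-1 successor with conditional probability at most

$$(1+n^{-50})(1/2+n\delta_1)^n\le2^{1-n}.\tag{12}$$

Likewise, a given list of $k+1\le n+1$ patterns belongs to $\Omega$ with probability at most $2^{1-nk}$. Hence $\mathbb E|\Omega|\le2(n+1)2^n$. Membership is decided without exposing the current pattern.

From a history in $\Omega$, or from two patterns that differ in one bit, explore in generations. Each generation contains one or two patterns, which are exposed together, and a branch stops at an invalid pattern. An *accident* occurs if a new pattern is near one from an earlier generation or from the initial history. Until the first accident, (12) applies to each member of a generation separately. An accident within $t_1+1$ generations therefore has probability at most $n^{30}\beta$.

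If the two members of a generation are far from each other, we may expose them in succession. The same bound then covers their successors being near each other. Thus from each start, collisions of length at most $t_1$ and violations of (a) within $t_1$ steps have expected probability at most $2n^{30}\beta$.

Next we follow two patterns that differ in one bit under $F$. Before an accident, the pairs of fields at a generation of distance $\Delta$ are Gaussian and independent across neurons. By (6) and (7), their means are $O(n^{-100})$ and their correlation is $(1-p)^{\Delta/2}+O(n^{-100})$. The signs at one neuron thus differ with probability at least

$$\frac1\pi\arccos\big[(1-p)^{\Delta/2}\big]-n^{-40}.$$

If $p\Delta\ge2$, this exceeds $0.37$. If $p\Delta<2$, the expected next distance is at least $n\sqrt{p\Delta}/5\ge\max(4\Delta,\sqrt n)$. By Chernoff's bound, the next distance is at least $n/3$ in the first case and at least $2\Delta$ in the second, except with probability $e^{-\sqrt n/8}$. Each pattern fails to be quiet with probability $O(n^{-4})$. So the event that the pair are not twins, although no accident occurs, has probability at most $n^{-3}$. This proves the last assertion of the lemma.

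To bound $A_1$, divide $w_1$ steps of the walk into blocks of length $h+1$. At the start of a block, with conditional probability at least $\delta_1/2$, neuron $1$ is the only query and $|u_{1,1}|\le\delta_1$. In that case we explore both successors for as long as they remain quiet, up to the end of the block. The walk itself follows one of them.

Declare the block successful if these successors are twins. Once an accident, an irregular exposure or an invalid pattern of the walk occurs, declare the current and all later blocks successful too. Each block then succeeds with conditional probability at least $\delta_1/4$. Except with probability $e^{-n^2}$, there are at least $n^8/(10h+10)$ successes. In the absence of those exceptional events, each success contributes at least $\varphi(1)$ to $A_1$, so $A_1\ge n^7$.

Summing over starts, we obtain the bound $2^{0.06n}$ for each of two expected totals at level $1$. One is that of the collisions of $0$-good paths of length at most $t_1$. The other is that of the defects of length at most $t_1$ that violate (a), (b) or (c).

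*Step 3: recursion.* Denote the two expectations in the lemma by $c_\ell$ and $d_\ell$, and set $c_0=d_0=2^{0.06n}$. For $\ell=0$, Step 2 replaces the applications of (10) below.

At level $\ell+1$, the collisions of $\ell$-good paths of length at most $t_{\ell+1}$ have expected total at most $2c_\ell$. Here (10) applies because the first $h$ steps are quiet and the later steps start at pairwise far patterns. In particular, the expected number of $(\ell+1)$-blocked histories in $\Omega$ is at most $2^{n/2+1}c_\ell$.

For longer collisions, condition on one walk and apply Lemma 3 to the other. Each start contributes at most $2(T+1)^2\Lambda^{L+1}\beta$.

An $(\ell+1)$-defect is of one of four kinds.

- It is longer than $t_{\ell+1}$. Then it ends near its first pattern, and Lemma 3 gives at most $T\Lambda^{L+1}\beta$ per start.
- It is an $\ell$-defect of length at most $t_{\ell+1}$. By (10), these contribute at most $2d_\ell$.
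- It is $\ell$-good and violates (c). Step 1 gives at most $e^{-n^2}$ per start.
- It is a single step from an $(\ell+1)$-blocked history. Each such history contributes at most $1$.

Consequently,

$$c_{\ell+1}\le2c_\ell+2^{0.06n},\qquad d_{\ell+1}\le2d_\ell+2^{n/2+1}c_\ell+2^{0.06n}.$$

Since $L\le10^{-8}n$, the lemma follows. ∎

*Return to the deterministic network.* Start a level-$\ell$ walk, $1\le\ell\le L$, at a uniform pattern. At its first loss of goodness, it either hits $E_{\rm inv}$ or completes a defect. On $\mathcal E_\ell$, it is good and at a prescribed history at a prescribed time with probability at most $\Lambda^{L+1}\beta$. It therefore fails within $T$ steps with probability at most

$$(T+1)\Lambda^{L+1}\big[\beta(E_{\rm inv})+\beta D_\ell\big].\tag{13}$$

By Lemma 4, the mean of (13) is exponentially small. Two walks started at a uniform pattern and its flipped copy are also good and free of collisions with probability $1-o(1)$, because $2^{-n}c_\ell\to0$. By Lemma 3, two walks from independent uniform patterns stay far from each other at all pairs of times up to $T$, with probability $1-o(1)$.

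Let $n^{15}\le t\le T$, and choose $\ell$ maximal with $nw_\ell\le t$. The matrix $Z^*=(G-G^{(\ell)})/\delta_\ell$ is standard Gaussian and independent of the first $\ell$ matrices. When all of them are regular, the true margins are

$$m_i=u_{\ell,i}(\omega)+\delta_\ell\,\xi_i(x;Z^*)+O(n^{-100}\delta_\ell).\tag{14}$$

First omit the error term, and stop at time $t$ or at the first failure. At most $n^{27}$ queries occur. The proof of Lemma 1 applies equally to $Z^*$. The path and its query margins are therefore within $o(1)$, in total variation, of an experiment in which each query receives the margin $u_{\ell,i}+\delta_\ell\zeta$ with a new Gaussian $\zeta$. The path of that experiment is the level-$\ell$ walk.

With probability $1-o(1)$, none of these margins is smaller in modulus than $n^{-99}\delta_\ell$. The margins at all other pairs exceed $n\delta_\ell/2$. Restoring the error term thus changes no pattern. The same argument applies to both kinds of pairs above, stopped also when the two paths collide or meet. Taking $t=T$ proves (a), (b) and the separation in (iii) for the deterministic network with silent trigger, for $T$ cycles.

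For the margin law, put $\mu=\theta/(\nu t)$, so that $\mu/\delta_\ell=O(n^{-9})$. In the experiment, the $k$th query has a margin in $[-\mu,\mu]$ with conditional probability

$$p_k=(1+o(1))\,\frac{2\mu}{\delta_\ell}\,\varphi(u_{\ell,i}/\delta_\ell).$$

On a good path, (c) gives

$$\sum_kp_k=(1+o(1))\,\frac{2\mu}{\delta_\ell}\,\varphi(0)n^9\,\frac{t}{w_\ell}=\theta+o(1).\tag{15}$$

The indicator that no such margin has yet occurred, divided by $\prod_k(1-p_k)$, is a martingale of mean one. It is bounded up to the first failure. Hence $P(\kappa(t)>\mu)\to e^{-\theta}$. For two independent starts, the same argument gives the limit $e^{-2\theta}$. The variance of $P_{\rm net}(\kappa(t)>\mu)$ therefore tends to zero. This is (v) for a silent trigger.

*The end of the transient.* Condition on the trajectory just studied, which is independent of the weights $G_{0j}$. By (2) and (3),

$$m_0=\xi_0(x;G)-\frac{z_0}{2}\Big(\sqrt{|B(x)|/B_*}+\sqrt{B_*/|B(x)|}\Big)+O(n^{-400}).$$

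The trigger thus fires when $\xi_0(x(k);G)$ first exceeds $z(x(k))(1+O(n^{-300}))$. By (a) and (7), these Gaussians have unit variances and covariances in $[0,n^{-300}]$.

Slepian's inequality [12] states that, for centered Gaussians of fixed variances, the probability of staying below given thresholds is nondecreasing in each covariance. We compare with independent variables, and with variables of common covariance $n^{-300}$. The shared component of the latter is $O(n^{-149})$ with probability $1-o(1)$. For $t\le T$, the probability that $T_{\rm tr}>t$ is therefore bounded, up to $o(1)$, between the two products

$$\prod_{k<t}\Phi\big(z(x(k))(1\pm n^{-100})\big).\tag{16}$$

Factors with $z>n$ are negligible. For the others, the perturbation changes $\Phi(-z)$ by a factor $1+o(1)$.

The patterns with $|x|=\lfloor n/2\rfloor$ show that $cn^{-1/2}\Phi(-z_0)\le q\le\Phi(-z_0)$ for a constant $c>0$. Hence $1/q=e^{\alpha n+O(\ln n)}=o(T)$. For $t=\lfloor\theta/q\rfloor$, condition (b) gives

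$$\sum_{k<t}\Phi(-z(x(k)))=tq+O\big(tn^{-2}\Phi(-z_0)\big)=\theta+o(1).$$

Both products in (16) therefore tend to $e^{-\theta}$. Trajectories from two independent starts are mutually far, so for them the limit is $e^{-2\theta}$. This proves (iv). It also shows that, with probability tending to one, $T_{\rm tr}<T$ and $T_{\rm tr}$ exceeds any given $t=o(1/q)$. Statements (ii), (iii) and (v) follow.

When the trigger fires, $B=\emptyset$. Equation (2) then gives $y_i'=0.9+o(1)$ for every principal neuron, and $y_0'>2$. Since $B(1,\dots,1)=\emptyset$, this repeats in all later cycles. By (5), the state converges to the fixed point of $\Psi_{(1,\dots,1)}$, at which all principal neurons fire simultaneously.

With probability tending to one, no margin vanishes during the transient. For principal neurons this follows from the margin law at $t=T$. For the trigger it holds almost surely, because $m_0$ is a nonconstant affine function of its Gaussian weights. Small perturbations therefore preserve all patterns. Apart from the one cycle that carries the trigger spike, they contract by $\lambda$ in each cycle, and a cycle lasts at most $\ln(3N^7)$. As $\ln(1/\lambda)/\ln(3N^7)>1/8$, statement (i) follows, and the theorem is proved. ∎

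In summary, stability, coin-tossing statistics, sensitivity to one spike and exponentially distributed lifetimes coexist in a deterministic inhibitory network with fixed random couplings. The Poisson description of margins used in [5] is a consequence of the dynamics in this ensemble, and it holds over exponentially many cycles.

Several ingredients have precedents. The square-root growth of small differences is familiar from balanced binary networks [13]. Renewing randomness at each time scale resembles Nisan's generator [14], and the relay population plays the role of the expanding layer in double tabulation hashing [15]. The repeated trials in Lemma 3 are a form of the moment method for limited independence [16].

The ensemble is more special than those commonly simulated. It has tuned gate couplings, weights of polynomially different sizes, and a very large relay population. Its lifetimes are exponential in $n$, but only stretched exponential in the total number of neurons. The trigger supplies a specific route to the attractor. Without it, the proof still gives irregular activity with no recurrence for $e^{2\cdot10^{-9}n}$ cycles, but it does not divide this time between transient and period. Whether homogeneous balanced networks obey the same laws remains open. The main step that would need replacing is the small overlap (7) between the inputs at different times.

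**References**

[1] A. Politi, R. Livi, G.-L. Oppo and R. Kapral, Europhys. Lett. **22**, 571 (1993); A. Politi and A. Torcini, arXiv:0902.2545.

[2] R. Zillmer, R. Livi, A. Politi and A. Torcini, Phys. Rev. E **74**, 036203 (2006).

[3] R. Zillmer, N. Brunel and D. Hansel, Phys. Rev. E **79**, 031909 (2009).

[4] M. Monteforte and F. Wolf, Phys. Rev. X **2**, 041007 (2012).

[5] S. Jahnke, R.-M. Memmesheimer and M. Timme, *Stable Irregular Dynamics in Complex Neural Networks*, arXiv:0705.3214; see also their *How Chaotic is the Balanced State?*, arXiv:1308.3363.

[6] D. Z. Jin, Phys. Rev. Lett. **89**, 208102 (2002).

[7] E. Catsigeras and P. Guiraud, arXiv:1011.1525.

[8] U. Bastolla and G. Parisi, arXiv:cond-mat/9708215; T. Toyoizumi and H. Huang, arXiv:1502.01091.

[9] J. F. Lynch, arXiv:adap-org/9309001.

[10] W. Maass, Neural Comput. **8**, 1 (1996).

[11] D. Freedman, Ann. Probab. **1**, 910 (1973).

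[12] D. Slepian, Bell Syst. Tech. J. **41**, 463 (1962).

[13] C. van Vreeswijk and H. Sompolinsky, Neural Comput. **10**, 1321 (1998).

[14] N. Nisan, Combinatorica **12**, 449 (1992).

[15] M. Thorup, in *Proc. 54th IEEE FOCS* (2013), p. 90.

[16] J. P. Schmidt, A. Siegel and A. Srinivasan, SIAM J. Discrete Math. **8**, 223 (1995).
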